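# Uniform optimality of the strong heredity principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredity principles are usually regarded as assumptions about the true regression model. We show that strong heredity can be justified without such an assumption. For an orthogonal design and an arbitrary hierarchy, one strongly hereditary estimator matches, at every coefficient vector, the best procedure that treats symmetric predictors alike. The comparison costs an arbitrarily small fraction of the sample and an additive remainder. For polynomial regression and nested factors, the remainder does not depend on the number of candidate predictors, and for polynomial regression its order cannot be improved. We identify the optimal risk and give a counterpart for generalized regression with far more predictors than observations. We also show that the refitted weak heredity garrote is, in the same sense, never worse than a method that ignores the hierarchy.

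## 1. Introduction

The predictors in a regression are often related, and a selected model is expected to respect these relations. The standard example is the quadratic model in $q$ explanatory variables,
$$
Y=\sum_i\beta_iX_i+\sum_{i\le j}\beta_{ij}X_iX_j+\varepsilon. \tag{1.1}
$$
Strong heredity admits $X_iX_j$ only together with both $X_i$ and $X_j$, and weak heredity asks for one of them [Hamada and Wu (1992), Chipman (1996)]. In general there are $p$ predictors, and the $i$th has a set of parents $\mathcal D_i$. We call a model $A\subseteq\{1,\ldots,p\}$ *hereditary* if $\mathcal D_i\subseteq A$ for every $i\in A$. Yuan, Joseph and Zou (2009) imposed either principle through linear constraints on the shrinkage factors of the nonnegative garrote [Breiman (1995)]. They proved consistency for fixed $p$ when the true model obeys the principle being imposed.

A practitioner does not know whether that is the case. The usual arguments for heredity are invariance under recoding [Nelder (1977)] and the record of past experiments [Li, Sudarsanam and Frey (2006)]. Neither says what happens when the principle is false. Yuan, Joseph and Zou (2009) reported a curious finding on this point. They generated data from
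$$
Y=3X_1+2X_1^2+1.5X_1X_2+\varepsilon, \tag{1.2}
$$
which violates strong heredity, and their strong heredity garrote still had a smaller model error than the unconstrained garrote. For which coefficient vectors, then, should heredity be imposed? Can one procedure be best for all of them?

Later theory has concentrated on rates. Zhao and Leng (2016) and She, Wang and Jiang (2018) obtained error bounds for convex hierarchical penalties such as that of Bien, Taylor and Tibshirani (2013). Abramovich and Grinshtein (2013) studied minimaxity under structural constraints. Ye and Yang (2019) found the minimax rates under strong, weak and no heredity, along with an estimator that adapts to all three. These results hold up to constant factors, and their lower bounds concern the least favorable member of a class. They do not rank procedures at a given coefficient vector.

Pointwise comparisons are the subject of compound decision theory [Robbins (1951)]. When all coordinates are exchangeable, the best equivariant rule is close to a coordinatewise rule, which can be learned from the data [Greenshtein and Ritov (2009), Jiang and Zhang (2009); see also Weinstein (2021)]. A hierarchy has fewer symmetries, and the best rule is no longer coordinatewise.

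Sharp Bayes risks are also available for signals of known form. Lee, Pernice, Rajaraman and Zadik (2025) showed that the risk of recovering a known, sufficiently dense graph planted in a random graph is a step function determined by its densest subgraphs. The step function we find for (1.1) is a weighted Gaussian counterpart of theirs. Related transitions were found by Niles-Weed and Zadik (2020) and Luneau, Barbier and Macris (2020).

In this paper we construct a hereditary estimator that competes with every equivariant estimator at every coefficient vector, with no knowledge of the pattern or sizes of the effects. The result is nonasymptotic and applies to any hierarchy. For (1.1), the estimator charges about $2\sigma^2\log q$ for each main effect, and its remaining penalty does not involve $q$. It is optimal even when all main effects vanish, and it can then need arbitrarily many times fewer observations than any method that ignores the hierarchy.

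The results have two limitations. We need an orthogonal design or independent explanatory variables. Moreover, for crossed factors the optimal estimator involves a combinatorial search. For the quadratic program of Yuan, Joseph and Zou (2009) we prove a weaker property: it competes with every method that ignores the hierarchy.

Section 2 presents the estimator and the main theorem. Section 3 treats general likelihoods and random designs, and Section 4 treats computation. Section 5 works out two examples and Section 6 contains some discussion. Proofs are collected in the Appendix.

## 2. Uniformly optimal selection and estimation

Let $Y=X\beta+\varepsilon$, where $X'X=nI_p$ and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known. The least squares estimate
$$
z=\beta+\sqrt v\,\xi,\qquad v=\sigma^2/n,\qquad \xi\sim N(0,I_p),
$$
is sufficient. The expected model error of an estimator is $R(\tilde\beta,\beta)=E\|\tilde\beta-\beta\|^2$.

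Write $\beta_A$ for $\beta$ with the coordinates outside $A$ set to zero, and $\bar A$ for the smallest hereditary model containing $A$. Unions and intersections of hereditary models are hereditary. The letters $c$ and $C$ denote positive constants that depend only on their subscripts.

### 2.1. Symmetries of the hierarchy

Let $G$ be a group of permutations of the predictors such that $\mathcal D_{g(i)}=g(\mathcal D_i)$ for all $g\in G$ and all $i$. In (1.1), $G$ consists of the relabelings of the $q$ variables. Our benchmark is
$$
R^*(\beta,v)=\inf_{\tilde\beta}\frac1{|G|}\sum_{g\in G}R(\tilde\beta,g\beta). \tag{2.1}
$$
The infimum is taken separately for each $\beta$. Thus $R^*$ is the risk of a statistician who knows every coefficient and lacks only the labels. It is nondecreasing in $v$.

A function of $z$ that commutes with $G$ has the same risk at every $g\beta$, so its risk at $\beta$ is at least $R^*(\beta,v)$. This covers the garrote with strong, weak or no heredity, hierarchical Lassos and posterior means under symmetric heredity priors, whatever their tuning constants. If the labels are assigned at random, the bound applies to every procedure, including those tuned by cross-validation.

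### 2.2. A strongly hereditary estimator

Let $N(A)$ be the number of distinct sets $gA$, $g\in G$, and put $H(A)=\log N(A)$. Let $G_A$ be the subgroup that fixes every element of $A$, and define
$$
\kappa(s)=\max_{|A|\le s}\ \log\#\{\text{orbits of }G_A\text{ on sets of at most }s\text{ predictors}\}.
$$
Thus $H(A)$ measures the number of places where a model shaped like $A$ can occur, and $\kappa(s)$ measures the number of shapes.

It is convenient to allow an approximation to $H$. Choose a function $h$ and a nondecreasing function $\omega$ such that
$$
\omega(s)\ge1+s+\kappa(s),\qquad |h(A)-H(A)|\le\omega(|A|)\quad\text{for all hereditary }A. \tag{2.2}
$$
The choice $h=H$ is always possible. Fix $0<\delta\le1/2$, and let $\hat A$ minimize
$$
\|Y-Xz_A\|^2+\sigma^2\{(2+\delta)h(A)+6\delta^{-1}\omega(|A|)\} \tag{2.3}
$$
over hereditary models. Our estimator is $\hat\beta=z_{\hat A}$. The criterion belongs to the family studied by Birgé and Massart (2001) and is related to the extended BIC [Chen and Chen (2008)]. The sharp comparison below comes from counting models by their orbits.

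### 2.3. Risk properties

For a hereditary model $S$ and $\lambda>0$, let $A_\lambda$ be any maximizer of
$$
\|\beta_A\|^2-\lambda h(A)\qquad\text{over hereditary }A\subseteq S,
$$
and put
$$
\rho(\lambda)=\|\beta-\beta_{A_\lambda}\|^2,\qquad \Delta_S=v\,\omega(|S|)+\|\beta-\beta_S\|^2 .
$$

**Theorem 1.** *For every hierarchy and group $G$ as above, every $\beta\in\mathbb R^p$ and every hereditary model $S$,*

*(a)* $R^*(\beta,v)\ge\rho\big(2(1-\delta)v\big)-C\delta^{-2}\Delta_S$;

*(b)* $R(\hat\beta,\beta)\le\rho\big(2(1+\delta)v\big)+C\delta^{-2}\Delta_S$.

*Consequently, for every $\beta\in\mathbb R^p$,*
$$
R(\hat\beta,\beta)\le R^*\big(\beta,(1+4\delta)v\big)+C\delta^{-2}\min_S\Delta_S. \tag{2.4}
$$

No heredity condition is placed on $\beta$. If $\beta$ is sparse, we may take $S$ to be the closure of its support, and then $\Delta_S=v\omega(|S|)$. Up to this remainder, $\hat\beta$ does as well with $n$ observations as any equivariant estimator does with $n/(1+4\delta)$.

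The two parts also describe the optimal risk. The effects in $A_{2v}$ can be estimated almost as if their locations were known. The remaining effects can hardly be estimated at all, even when their values are known up to relabeling.

### 2.4. Crossed factors

Let the predictors be the nonconstant monomials of degree at most $d$ in $q$ variables, or only the multilinear ones. The parents of a term are obtained by lowering one exponent, and $G$ relabels the variables. In a full factorial design, we replace monomials by products of orthonormal polynomials. This makes the design orthogonal without changing the span of any hereditary model together with the intercept.

Let $k(A)$ be the number of main effects in a hereditary model $A$. This is also the number of variables that $A$ involves. With $k=k(A)$, we have $(q/k)^k\le N(A)\le q^k$.

To bound $\kappa(s)$, fix at most $s$ terms. Any other set of at most $s$ terms can be moved, without disturbing the first set, into a fixed collection of at most $2ds$ variables. Hence $\kappa(s)\le ds\log(2ds+1)$, and (2.2) holds with
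$$
h(A)=k(A)\log q,\qquad \omega(s)=1+s+ds\log(2ds+1). \tag{2.5}
$$
Only main effects are charged for the search among the $q$ variables. A vector with $s$ nonzero coefficients is supported in a hereditary model with at most $2^ds$ terms, so the remainder in (2.4) is free of $q$. Its order is the best possible.

**Theorem 2.** *Let $d\ge2$ and $s_0\le s\le q$, where $s_0$ is an absolute constant. Define*
$$
\operatorname{Reg}(\tilde\beta)=\sup_\beta\big\{R(\tilde\beta,\beta)-R^*(\beta,(1+4\delta)v)\big\},
$$
*where $\beta$ ranges over all vectors with at most $s$ nonzero coefficients. Then*
$$
c\,vs\log s\le\inf_{\tilde\beta}\operatorname{Reg}(\tilde\beta)\le\operatorname{Reg}(\hat\beta)\le C_d\,\delta^{-2}vs\log s .
$$

The minimax risk over these vectors is of order $vs\log q$. On that scale, a uniformly best estimator in the sense of (2.4) exists if and only if $\log s=o(\log q)$. Whenever one exists, $\hat\beta$ is one, and $\delta$ may tend to zero slowly.

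### 2.5. Nested factors

Now let the predictors be the nonroot nodes of a rooted tree of depth $d$. A node $u$ has $q(u)$ children, where $q(u)$ depends only on its level, and $G$ is the automorphism group of the tree. If $c_u$ children of $u$ belong to $A$, we may take
$$
h(A)=\sum_{u\in A\cup\{\mathrm{root}\}}\log\binom{q(u)}{c_u},\qquad \omega(s)=1+6ds. \tag{2.6}
$$

To see this, note that exactly $e^{h(A)}$ models have the same shape as $A$ when regarded as ordered trees. They all lie in the orbit of $A$. The orbit contains at most $4^{|A|}$ ordered shapes, all with the same $h$, so $0\le H(A)-h(A)\le|A|\log4$.

Next let $|A|,|B|\le s$. The $G_A$-orbit of $B$ is determined by the ordered tree $\bar A\cup\bar B$, with the children in $\bar A$ listed first and the elements of $B$ marked. There are at most $4^{2ds}2^{2ds}$ such marked trees, which gives (2.2).

For fixed depth and $\delta$, the remainder is of order $v|S|$, the variance of least squares in a known model. This holds at every level of sparsity. The case $d=1$ is the ordinary sparse normal means problem, and $d=2$ is selection between and within groups.

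## 3. Generalized regression

The same conclusion holds for general likelihoods when $q$ is much larger than $n$. Suppose that $X_1,\ldots,X_q$ are independent with a common known distribution. Let $Y$ have conditional density $f(y\mid x_V)$, where $V$ is a set of $k$ variables and $1\le k\le q/2$. We observe $n$ independent copies of $(X,Y)$ and use the risk
$$
R_n(\tilde f,f)=E\log\frac{f(Y\mid X_V)}{\tilde f(Y\mid X)},
$$
evaluated at a new observation. As in (2.1), let $R_n^*(f)$ be the smallest possible average risk over relabelings of the variables.

For $U\subseteq V$, let $f_U$ be the conditional density of $Y$ given $X_U$. Let $J(U)=E\log(f_U/f_\varnothing)$ be the mutual information between $Y$ and $X_U$. For $m>0$, choose
$$
U_m\in\arg\max_{U\subseteq V}\{mJ(U)-|U|\log q\},\qquad r(m)=J(V)-J(U_m).
$$
The function $r$ is nonincreasing. Differences of $J$ also govern the support recovery thresholds of Scarlett and Cevher (2017).

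Let $\mathcal F$ be a countable list of conditional densities $\phi$, each having some number $u(\phi)$ of explanatory arguments. Give them code lengths $\ell(\phi)$ with $\sum_\phi e^{-\ell(\phi)}\le1$. Following Barron and Cover (1991), define $\hat f$ by maximizing
$$
\sum_{i=1}^n\log\phi(y_i\mid x_{i,w})-(1+\delta/4)\{u(\phi)\log(2q)+\ell(\phi)\} \tag{3.1}
$$
over $\phi\in\mathcal F$ and tuples $w$ of $u(\phi)$ distinct variables. Again $\log q$ is paid once for a variable, however many terms contain it.

We use two regularity conditions.

**(A.1)** There are a function $b$ and a number $B\ge1$ with the following properties. The log ratio of any two of the densities $f(y\mid\cdot)$ and $\phi(y\mid\cdot)$, $\phi\in\mathcal F$, at any arguments, is at most $b(y)$. Moreover, $E[e^{b(Y)}1\{b(Y)>B\}]\le1/n$.

**(A.2)** For each $U\subseteq V$ there is a $\phi_U\in\mathcal F$ with $|U|$ arguments such that $\ell(\phi_U)\le\ell_0$ and $\log(f_U/\phi_U)\le b(y)/n$.

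**Theorem 3.** *Let $0<\delta\le1/2$ and $n\ge4/\delta$. Under (A.1) and (A.2),*

*(a)* $R_n^*(f)\ge r\big((1+\delta)n\big)-CB\delta^{-2}\,k\log(2k)/n$;

*(b)* $R_n(\hat f,f)\le r\big((1-\delta)n\big)+CB^2\delta^{-2}\{k\log(2k)+\ell_0\}/n$.

Consider logistic regression, Poisson regression or normal regression with unit variance, with $|X_i|\le1$. Suppose that the natural parameter is a polynomial with $s$ terms of degree at most $d$, and that it and its coefficients are bounded by $M$. Let $\mathcal F$ contain, for every $s$, the models of this form with bound $M+1$ and coefficients in $(ns)^{-1}\mathbb Z$, with any subset of their variables integrated out.

Rounding the coefficients changes the natural parameter by at most $1/n$. Hence both conditions hold with $b(y)=C_M(1+|y|)$, $B=C_M\log n$ and $\ell_0=C_{d,M}\,s\log(ns)$. For logistic regression $B$ can be a constant. The remainders are again free of $q$, whereas $r(n)$ can be of order $k\log q/n$. No heredity condition is imposed on the polynomial.

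## 4. Computation

### 4.1. The optimal estimator

For nested factors, (2.3) is solved in one pass from the leaves to the root. The best score of a subtree that includes its top node $u$ is
$$
F(u)=\frac{z_u^2}{v}-\frac{36d}{\delta}+\max_{0\le j\le q(u)}\Big\{F_{(1)}+\cdots+F_{(j)}-(2+\delta)\log\binom{q(u)}{j}\Big\},
$$
where $F_{(1)}\ge F_{(2)}\ge\cdots$ are the scores of its children. At the root only the maximum is needed. The total cost is $O(p\log p)$.

For crossed factors a search is required. The proof of Theorem 1(b) needs only that the search include the hereditary submodels of $S$. Given a fixed bound $K$ on the number of active variables, it therefore suffices to examine $O(q^K)$ models.

The benchmark itself is computed by the strong heredity garrote. Put $c_j=\lambda\log q$ for main effects and $c_j=0$ otherwise. For $\theta\in[0,1]^S$ and $A(t)=\{j:\theta_j>t\}$,
$$
\sum_{j\in S}\{\beta_j^2(1-\theta_j)^2+2c_j\theta_j\}=\|\beta_S\|^2-2\int_0^1\sum_{j\in A(t)}\{(1-t)\beta_j^2-c_j\}\,dt .
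$$
The constraints $\theta_i\le\theta_j$, $j\in\mathcal D_i$, say exactly that every $A(t)$ is hereditary. The smallest hereditary maximizers of the integrand are nested in $t$, so a minimizing $\theta$ maximizes the integrand for almost every $t$. Letting $t\downarrow0$ shows that its support is a choice of $A_\lambda$. Thus the optimal model is the one selected by the garrote from noiseless data when only main effects are penalized.

### 4.2. The structured garrote

We now apply the garrote to the data. Take an orthogonal design with $q\ge2$ main effects and all two-way interactions. Let $\hat\theta$ minimize
$$
\sum_j\{z_j^2(1-\theta_j)^2+2\Lambda\theta_j\},\qquad \Lambda=(2+\delta)v\log q, \tag{4.1}
$$
subject to $\theta\ge0$ and $\theta_{ij}\le\theta_i+\theta_j$. This is the weak heredity program of Yuan, Joseph and Zou (2009). Let $\hat\beta^{\rm G}$ be the least squares fit on the support of $\hat\theta$.

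Let $R^\circ$ be the benchmark (2.1) for the group that permutes main effects and interactions separately and arbitrarily. It bounds from below the risks of the Lasso, SCAD and the original garrote, even when main effects and interactions are given separate ideal tuning constants.

**Theorem 4.** *For every $\beta$ with at most $s\ge1$ nonzero coefficients,*
$$
R(\hat\beta^{\rm G},\beta)\le R^\circ\big(\beta,(1+4\delta)v\big)+C_\delta\,vs\log(2s).
$$
*The same bound holds under the strong heredity constraints $\theta_{ij}\le\min(\theta_i,\theta_j)$, provided that every nonzero interaction has at least one parent with $\beta_i^2>2(1+\delta)v\log q$.*

To first order, then, the weak heredity constraints cost nothing when they are false. They also bring a gain. An interaction with a selected parent enters as soon as $z_{ij}^2>\Lambda$, which is about half the threshold needed without the hierarchy.

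## 5. Examples

In both examples the number of active terms is fixed and $q\to\infty$. Sample sizes are given to first order, with $\delta\to0$ slowly.

### 5.1. A missing parent

Embed model (1.2) among $q$ variables, using a design whose moments up to order four are those of independent standard normal variables. The squared orthonormal coefficients are $9$, $8$ and $2.25$. With $L=\lambda\log q$,
$$
\rho(\lambda)=\begin{cases}19.25,&L>17,\\ 2.25,&2.25<L<17,\\ 0,&L<2.25.\end{cases}
$$
The hereditary estimator captures the interaction once $2.25\,n>2\sigma^2\log q$, and no equivariant estimator does so earlier. A method that treats all products as exchangeable pays $\log\binom q2$ to locate one of them. By Theorem 1(a), it needs twice as many observations.

### 5.2. No active main effects

Suppose that all $\binom k2$ interactions among $k$ variables equal $a$ and that every other coefficient is zero. Neither heredity principle holds. The hereditary estimator captures the signal once
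$$
na^2>\frac{4\sigma^2\log q}{k-1},
$$
whereas a method that ignores the hierarchy needs $na^2>4\sigma^2\log q$. The ratio of the sample sizes is $k-1$.

## 6. Discussions

Strong heredity arises here from the symmetry of the problem. A set of effects determines its strong hereditary closure, so the closure is no harder to locate than the set itself. Adding inactive parents costs little. The gain comes from charging the search cost to the closure, which lets effects with a common parent share it. For crossed factors, this gives a decision-theoretic basis for counting active variables, as in the factor sparsity of Box and Meyer (1986) and the practical sparsity of Bien, Taylor and Tibshirani (2013).

When the hierarchy has few symmetries, $\kappa(s)$ is large and (2.4) says little. This is unavoidable, since $R^*=0$ when $G$ is trivial. Our constants are conservative, and we do not claim that the bounds account numerically for simulations with a handful of variables. It remains to find the right benchmark for general correlated designs, and to determine how closely a polynomial-time procedure can approach $R^*$ when the number of active crossed factors grows.

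## Appendix: Proofs

### A counting lemma

**Lemma 1.** *Let $A$ and $B$ be sets of predictors, and let $g$ be uniform on $G$.*

*(i) $N(\bar A)\le N(A)$.*

*(ii) $P(B\subseteq gA)\le2^{|A|}/N(B)$. Equivalently, at most $2^{|A|}N(A)/N(B)$ members of the orbit of $A$ contain $B$.*

*(iii) $N(A\cup B)N(A\cap B)\le2^{|A|+|B|}N(A)N(B)$.*

*(iv) If $|A|,|B|\le s$, the $G_A$-orbit of $B$ has at least $e^{-\kappa(s)}N(A\cup B)/N(A)$ members.*

**Proof.** The set $gA$ determines its closure $g\bar A$, which gives (i). The events $\{B'\subseteq gA\}$, with $B'$ in the orbit of $B$, are equally likely, and at most $2^{|A|}$ of them occur together. This gives (ii).

Let $m$ be the number of distinct pairs $(gA,gB)$, so that $m\ge N(A\cup B)$. A pair can be specified by choosing $gA$, then its subset $g(A\cap B)$, and then $gB$. By (ii),
$$
m\le N(A)\cdot2^{|A|}\cdot2^{|B|}N(B)/N(A\cap B),
$$
which gives (iii).

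Let $K$ be the subgroup that maps $A$ onto itself. Then $m$ is $N(A)$ times the size of the $K$-orbit of $B$. Since $G_A$ is normal in $K$, this orbit splits into $G_A$-orbits of equal size. There are at most $e^{\kappa(s)}$ of them, which gives (iv). $\square$

### Proof of Theorem 1

Rescale so that $v=1$. Write $s=|S|$, $\omega=\omega(s)$ and $\tau=\beta-\beta_S$.

*Part (a).* Put $\lambda=2(1-\delta)$, $A=A_\lambda$ and $W=S\setminus A$. The benchmark is the Bayes risk for $g\beta$ with $g$ uniform on $G$. It can only decrease if the restriction of $g$ to $A$ is revealed. After subtracting the known part and relabeling, the problem is to estimate
$$
b=g(\beta_W+\tau)
$$
from $b+\xi$, where $g$ is now uniform on $G_A$. Note that $\|b\|^2=\rho(\lambda)$.

Let $m(t)=E\|E(b\mid\sqrt t\,b+\xi)\|^2$. This function is nonnegative and nondecreasing, and the Bayes risk is $\rho(\lambda)-m(1)$. Let $K(t)$ be the Kullback–Leibler divergence of the law of $\sqrt t\,b+\xi$ from $N(0,I)$. As in Niles-Weed and Zadik (2020), we control $m$ through $K$.

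The mutual information between $b$ and $\sqrt t\,b+\xi$ is $t\rho(\lambda)/2-K(t)$. Its derivative in $t$ is half the minimum mean squared error [Guo, Shamai and Verdú (2005)]. Hence $K'=m/2$, and with $t=1+\delta/4$,
$$
m(1)\le8K(t)/\delta. \tag{P.1}
$$

Put $t_1=1+\delta/2$ and $u=\sqrt{t_1}\beta_W$. With independent standard normal vectors $\xi_1$ and $\xi_2$, the observation $\sqrt t\,b+\xi$ has the law of the sum of
$$
\sqrt{t/t_1}\,(gu+\xi_1)\qquad\text{and}\qquad\sqrt t\,g\tau+\sqrt{1-t/t_1}\,\xi_2 .
$$
Data processing, the chain rule and convexity of the divergence give
$$
K(t)\le K_W+\frac{t\|\tau\|^2}{2(1-t/t_1)}\le K_W+\frac{4\|\tau\|^2}{\delta}, \tag{P.2}
$$
where $K_W$ is the divergence of the law of $gu+\xi$ from $N(0,I)$.

The likelihood ratio is $G_A$-invariant. Therefore, with $w=u+\xi$,
$$
K_W=E\log E_g\prod_j\exp\{w_j(gu)_j-(gu)_j^2/2\}.
$$
Apply Jensen's inequality to the coordinates outside $W$. Each of their factors has mean one. For $j\in W$, the factor is one if $j\notin gW$ and is at most $e^{w_j^2/2}$ otherwise. Hence
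$$
K_W\le E\log\sum_{B\subseteq W}P(B\subseteq gW)\,e^{\|w_B\|^2/2}. \tag{P.3}
$$

Let $A'\subseteq S$ be the closure of $A\cup B$. By Lemma 1(i), (2.2) and the maximizing property of $A$,
$$
H(A\cup B)-H(A)\ge h(A')-h(A)-2\omega\ge\|\beta_B\|^2/\lambda-2\omega .
$$
Lemma 1(ii), applied to the group $G_A$, and Lemma 1(iv) now give
$$
P(B\subseteq gW)\le2^se^{\kappa(s)}e^{H(A)-H(A\cup B)}\le\exp\{3\omega-\|\beta_B\|^2/\lambda\}.
$$
On the other hand, $(1+\delta/2)^2\le1/(1-\delta)$ implies
$$
\|w_B\|^2/2\le\|\beta_B\|^2/\lambda+(1/2+1/\delta)\|\xi_W\|^2 .
$$
The terms in $\|\beta_B\|^2$ cancel in (P.3), leaving
$$
K_W\le s\log2+3\omega+(1/2+1/\delta)s\le6\omega/\delta .
$$
By (P.1) and (P.2), $m(1)\le48\delta^{-2}\Delta_S$. This proves (a).

*Part (b).* Put $\lambda=2(1+\delta)$, $\mu=2+\delta$ and $A=A_\lambda$. Define
$$
T=\hat A\cap S,\qquad F=\hat A\setminus S,\qquad M=A\setminus\hat A .
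$$
The loss satisfies
$$
\|\hat\beta-\beta\|^2\le\rho(\lambda)+\|\xi_S\|^2+\|\beta_M\|^2+\|\xi_F\|^2. \tag{P.4}
$$
Comparing $\hat A$ in (2.3) with the hereditary model $T\cup A$ gives
$$
\|z_M\|^2-\mu\{h(T\cup A)-h(T)\}-\frac{6\omega}\delta\le\|z_F\|^2-\mu\{h(\hat A)-h(T)\}-\frac{6\omega(|\hat A|)}\delta. \tag{P.5}
$$

By Lemma 1(iii), (2.2) and the maximizing property of $A$,
$$
h(T\cup A)-h(T)\le h(A)-h(A\cap T)+6\omega\le\|\beta_M\|^2/\lambda+6\omega .
$$
Also $\mu/\lambda\le1-\delta/3$ and $\|z_M\|^2\ge(1-\delta/6)\|\beta_M\|^2-6\|\xi_S\|^2/\delta$. The left side of (P.5) is therefore at least
$$
\frac\delta6\|\beta_M\|^2-\frac C\delta(\|\xi_S\|^2+\omega). \tag{P.6}
$$

For the right side, put $\gamma=6/(\delta\mu)-2$. For $\delta\le1/2$ we have $\gamma\ge1.4/\delta\ge\log(4\sqrt{5/\delta})\ge1$. Define
$$
Z=\max_D\Big\{\frac{1+\delta/4}{\mu}\|\xi_{D\setminus S}\|^2-H(D)+H(D\cap S)-\gamma\,\omega(|D|)\Big\},
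$$
where $D$ ranges over hereditary models. Since $\|z_F\|^2\le(1+\delta/8)\|\xi_F\|^2+9\|\tau\|^2/\delta$, condition (2.2) shows that the right side of (P.5) is at most
$$
\mu Z-\frac\delta8\|\xi_F\|^2+\frac9\delta\|\tau\|^2. \tag{P.7}
$$

We bound $Ee^Z$ by summing over $D$. Each coordinate satisfies $E\exp\{(1+\delta/4)\xi_j^2/\mu\}\le\sqrt{5/\delta}$. Fix $T_0=D\cap S$. By Lemma 1(ii), the sum of $N(T_0)/N(D)$ over those members of one orbit of $j$-element sets that contain $T_0$ is at most $2^j$. There are at most $e^{\kappa(j)}$ such orbits. Consequently,
$$
Ee^Z\le2^s\sum_{j\ge0}\big(2\sqrt{5/\delta}\big)^je^{\kappa(j)-\gamma\omega(j)}\le2^{s+1},
$$
and $EZ\le\omega$. Combining (P.5)–(P.7) gives
$$
E(\|\beta_M\|^2+\|\xi_F\|^2)\le C\delta^{-2}\Delta_S .
$$
With (P.4), this proves (b).

Finally, apply (a) at the noise level $v'=(1+\delta)v/(1-\delta)$, using the same maximizer as in (b). Since $v'\le(1+4\delta)v$, we obtain (2.4). $\square$

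### Proof of Theorem 2

The upper bound follows from (2.4) and (2.5).

For the lower bound, put $k=\lfloor s/2\rfloor$, $P=\binom k2$ and $a^2=(v/2)\log(P/k)$. Give the first $k$ variables the main effects $L,2L,\ldots,kL$. Give $k$ of the $P$ interactions among them the value $a$, and set all other coefficients to zero.

An estimator that knows $\beta$ up to relabeling can identify the active variables by sorting the estimated main effects. Its error probability is exponentially small in $L^2$, and its loss is $O(L^2)$. Thus $R^*(\beta,(1+4\delta)v)\to0$ as $L\to\infty$, uniformly over the finitely many choices of interactions.

For any single estimator and any $L$, the average risk over these choices is at least the benchmark for $P$ exchangeable means, $k$ of which equal $a$. Apply Theorem 1(a) with $\delta=1/2$ to the nested hierarchy of depth one. For $|A|\le k$ we have $h(A)\ge|A|\log(P/k)$, so the maximizer is empty. The average risk is therefore at least $ka^2-Cvk$, which exceeds $cvs\log s$ for $s\ge s_0$. $\square$

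### Proof of Theorem 3

**Lemma 2.** *Suppose that $|L|\le b(Y)$ and $Ee^{-L}\le1$, and put $D=EL$. Under (A.1), for $0<\alpha\le1$ and $|t|\le\alpha/(3B)$,*
$$
\log Ee^{tL}\le tD+|t|(\alpha D+1/n).
$$

**Proof.** Let $\varphi(x)=e^{-x}-1+x\ge0$. Then $E\varphi(L)\le D$, and $x^2\le3B\varphi(x)$ for $x\le B$. We have
$$
e^{tL}\le1+tL+t^2L^2e^{|t|b(Y)}/2 .
$$
The last term is at most $3Bt^2\varphi(L)$ when $b(Y)\le B$, and at most $t^2e^{b(Y)}$ otherwise. Hence $Ee^{tL}\le1+tD+3Bt^2D+t^2/n$. $\square$

The lemma applies to any of our log density ratios whose numerator is the true conditional density given all variables appearing in the ratio. From now on, put $\alpha=\delta/4$ and $t_0=\alpha/(3B)$.

*Part (a).* Let $U=U_{(1+\delta)n}$ and $W=V\setminus U$. Assign the labels at random and reveal those of $U$. Write the Bayes risk from $j$ observations as $J(V)-J(U)-d_j$. Then $d_j$ is nondecreasing, and it is nonnegative because $f_U$ is an available predictor.

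Let $K_m$ be the divergence of the marginal law of $m$ observations from the law under which the response has density $f_U$. The Bayes predictor is the posterior predictive density, so the chain rule gives $K_m=\sum_{j<m}d_j$. Take $m=n+\lceil\alpha n\rceil$. Then
$$
d_n\le K_m/(\alpha n),\qquad (1+\alpha)m\le(1+\delta)n. \tag{P.8}
$$

By symmetry, $K_m$ can be computed with the true labeling equal to the identity:
$$
K_m=E\log E_\pi\prod_{i=1}^m\frac{f(y_i\mid x_{i,U},x_{i,\pi(W)})}{f_U(y_i\mid x_{i,U})},
$$
where $\pi$ is a uniform injection of $W$ into the complement of $U$. Apply Jensen's inequality to the columns outside $V$. For a given $\pi$, let $\chi:W'\to W$ be its restriction to the variables that it maps into $W$. Integrating out the other columns turns the product into
$$
\Lambda_\chi=\prod_{i=1}^m\frac{f_{U\cup W'}(y_i\mid x_{i,U},x_{i,\chi(W')})}{f_U(y_i\mid x_{i,U})}.
$$
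There are at most $(k+1)^k$ partial injections $\chi$, and each has probability at most $(2/q)^{|W'|}$.

For $T\subseteq W$, let $\Lambda_T$ correspond to the identity on $T$. Its numerator is the true conditional density given $X_{U\cup T}$. Hence $E(\Lambda_\chi/\Lambda_{\chi(W')})\le1$. A second use of Jensen's inequality gives
$$
K_m\le E\log\Big\{2^k\max_{T\subseteq W}\big(q^{-|T|}\Lambda_T\big)\sum_\chi\frac{\Lambda_\chi}{\Lambda_{\chi(W')}}\Big\}
\le k\log(2k+2)+E\max_{T\subseteq W}\log\big(q^{-|T|}\Lambda_T\big).
$$
By (P.8) and the definition of $U$,
$$
(1+\alpha)m\{J(U\cup T)-J(U)\}\le|T|\log q .
$$
Lemma 2 therefore gives $E(q^{-|T|}\Lambda_T)^{t_0}\le e^{2t_0}$. The expected maximum is at most $k/t_0+2$, and (P.8) proves (a).

*Part (b).* Let $U=U_{(1-\delta)n}$, and put $D_T=J(T\cup U)-J(T)$ for $T\subseteq V$. Since the variables are independent, $D_T$ is the mutual information between $(Y,X_T)$ and $X_{U\setminus T}$. Dropping $X_{T\setminus U}$ can only decrease it. With the definition of $U$, this yields
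$$
(1-\delta)nD_T\ge(1-\delta)n\{J(U)-J(U\cap T)\}\ge|U\setminus T|\log q. \tag{P.9}
$$

For a candidate $(\phi,w)$, let $T$ be the set of its variables that lie in $V$. The true conditional density given $X_w$ is $f_T$. Put $L=\log(f_T/\phi)$, $D(\phi,w)=EL$ and $a=1/(1+\alpha)$.

The function $\psi(t)=\log Ee^{-tL}$ is convex and $\psi(1)\le0$. Lemma 2, with $1/2$ in place of $\alpha$, gives $\psi(t_1)\le-t_1D/2+t_1/n$ at $t_1=1/(6B)$. Interpolating between $t_1$ and $1$,
$$
\psi(a)\le-\gamma D(\phi,w)+1/n,\qquad\gamma=\alpha/(24B).
$$
Writing $u=u(\phi)$, with sums over the sample, define
$$
Z_1=\max_{\phi,w}\Big\{a\sum\log\frac\phi{f_T}+\gamma nD(\phi,w)-\log\big(2^uq^{u-|T|}k^{|T|}\big)-\ell(\phi)\Big\},
$$
$$
Z_2=\max_{T\subseteq V}\Big\{(1-\alpha)nD_T-\sum\log\frac{f_{T\cup U}}{f_T}\Big\}\ge0 .
$$
For each $u$, the sum of $q^{-(u-|T|)}k^{-|T|}$ over $u$-tuples is at most $2^u$. Hence $Ee^{Z_1}\le e$ and $EZ_1\le1$. Lemma 2 at $t=-t_0$ gives $EZ_2\le k/t_0+2$.

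Now let $(\phi,w)$ be the selected candidate. Compare it in (3.1) with $\phi_{T\cup U}$, and multiply the resulting inequality by $a$. By (A.2) and (P.9),
$$
Z_1-\gamma nD(\phi,w)+k\log k\ge\{a(1-\alpha)-(1-\delta)\}nD_T-Z_2-\bar b-k\log2-\ell_0,
$$
where $\bar b=n^{-1}\sum b(y_i)$ has mean at most $2B$. The coefficient in braces is at least $\alpha$. Therefore
$$
E\{D_T+D(\phi,w)\}\le CB^2\delta^{-2}\{k\log(2k)+\ell_0\}/n .
$$
Given the sample, the loss is $J(V)-J(T)+D(\phi,w)$. This is at most $J(V)-J(U)+D_T+D(\phi,w)$, which proves (b). $\square$

### Proof of Theorem 4

Take $v=1$ and $L=2(1+\delta)\log q$. Let $o_j\in\{1,2\}$ be the order of effect $j$.

*The benchmark.* Apply Theorem 1 with empty parent sets and the group that defines $R^\circ$. Put $h(A)=\sum_{j\in A}o_j\log q$. Then $|h(A)-H(A)|\le|A|\log(4|A|)$ and $\kappa(s)\le s\log2+2\log(s+1)$. Thus (2.2) holds with the function $\omega$ of (2.5) for $d=2$. Part (a), at noise level $(1+\delta)/(1-\delta)$, gives
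$$
R^\circ(\beta,1+4\delta)\ge\rho^\circ-C_\delta s\log(2s),\qquad\rho^\circ=\sum_j\beta_j^2\,1\{\beta_j^2\le o_jL\}.
$$
It remains to show that $R(\hat\beta^{\rm G},\beta)\le\rho^\circ+C_\delta s$. An omitted effect contributes $\beta_j^2$ to the loss and a selected effect contributes $\xi_j^2$.

*Omitted effects.* Truncation at one preserves either set of constraints, so $\hat\theta\le1$. Every partial derivative of (4.1) at $\hat\theta$ is then at most $2\Lambda$.

Under weak heredity, a zero coordinate can be increased, together with one parent if it is an interaction. Hence an omitted effect has $z_j^2\le o_j\Lambda$. Since $\sqrt{\Lambda/L}\le1-\delta/6$, it satisfies either $\beta_j^2\le o_jL$ or $\beta_j^2\le36\xi_j^2/\delta^2$. The omitted effects thus contribute at most $\rho^\circ+36s/\delta^2$ to the risk.

Under strong heredity, the same argument applies to main effects and to interactions with a selected parent. Any omitted interaction has $z_j^2\le3\Lambda$, and so $\beta_j^2\le6\Lambda+2\xi_j^2$. A parent with $\beta_i^2>L$ is omitted with probability at most $e^{-\delta^2L/72}$. The additional risk is at most $s(6\Lambda e^{-\delta^2L/72}+2)\le C_\delta s$.

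*Selected effects.* The following argument applies to both sets of constraints. We may assume that $q^{\delta/2}\ge2$, since otherwise the number of effects is at most $C_\delta$.

Let $\Gamma$ be the graph on the variables whose edges are the pairs with $z_{ij}^2>\Lambda$. Every selected interaction is an edge of $\Gamma$, because decreasing $\theta_{ij}$ is always feasible. Put
$$
Z_i=z_i^2+\sum_{j\ne i}(z_{ij}^2-\Lambda)_+ .
$$
Setting $\hat\theta$ to zero on a component of $\Gamma$ is feasible. If $\hat\theta$ is nonzero on a component, then almost surely, with sums over that component,
$$
0<\sum_{\text{effects }j}\hat\theta_j(z_j^2-\Lambda)\le\sum_{\text{variables }i}\hat\theta_i(Z_i-\Lambda).
$$
The second inequality uses $\hat\theta_{ij}\le\hat\theta_i+\hat\theta_j$. Such a component therefore contains a variable with $Z_i>\Lambda$.

Let $V_0$ be the set of at most $2s$ variables involved in nonzero coefficients. Call $i$ a *source* if $i\in V_0$ or $Z_i>\Lambda$. A *trail from $i$* is a walk in $\Gamma$ that starts at $i$ and uses distinct edges with zero coefficients, only the first of which touches $i$. Put
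$$
Q_i=\xi_i^2+\sum_{\text{trails from }i}\big(\xi^2_{\text{last edge}}+\xi^2_{\text{last vertex}}\big).
$$
By taking a shortest path from the set of sources, we see that each selected effect with a zero coefficient is counted in $Q_i$ for some source $i$. The effects with nonzero coefficients contribute at most $s$ in expectation.

For a standard normal variable, $P(\xi^2>x)\le e^{-x/2}$. There are at most $q^l$ potential trails of length $l$ from $i$, and $qe^{-\Lambda/2}=q^{-\delta/2}$. Therefore
$$
EQ_i\le1+(\Lambda+3)\sum_{l\ge1}q^{-l\delta/2}\le C_\delta .
$$
The sources in $V_0$ thus contribute at most $C_\delta s$.

For $i\notin V_0$, let $d_i$ be its degree in $\Gamma$. Given $\xi_i$ and all $\xi_{ij}$, the same calculation bounds the conditional mean of $Q_i$ by $Z_i+C_\delta\Lambda d_i$. Choose $a$ and $a'$, depending only on $\delta$, with $1/(2+\delta)<a<a'<1/2$. By independence,
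$$
Ee^{a'Z_i+d_i}\le(1-2a')^{-1/2}\Big(1+\frac{e\,q^{-1-\delta/2}}{1-2a'}\Big)^q\le C_\delta .
$$
It follows that
$$
\sum_{i\notin V_0}E[Q_i1\{Z_i>\Lambda\}]\le C_\delta\,q\Lambda e^{-a\Lambda}=C_\delta\Lambda q^{1-a(2+\delta)}\le C_\delta .
$$
This completes the proof. $\square$
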